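# A Fourth-Root Law for Fast and Robust Distributed Learning in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** How large must the true gradient be, relative to the noise, for a server to descend in spite of Byzantine workers? With $n$ workers, dimension $d$ and noise $\sigma$ in each direction, the best gradient aggregation rules need a norm of order $\sigma\sqrt{d/n}$. We show that a server that remembers one earlier round needs only $\sigma(d/n)^{1/4}$. Our rule, AUDIT, is deterministic, has cost linear in $d$, and uses no trusted data and no extra gradients. It tolerates any $f<n/2$ Byzantine workers, chosen anew in every round. Well above the threshold, its slowdown relative to averaging tends to $\frac{n-f}{n}$, even under attack.

We also prove a matching lower bound. For a constant fraction of Byzantine workers and a memory of $k$ rounds, $2\le k\le d/n$, the threshold is $\Theta\big(\sigma(d/(nk))^{1/4}\big)$. Below it, an attacker can make the correlation between the gradient and the step of any such rule exponentially small in $d$.

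## I. Introduction

In distributed stochastic gradient descent (SGD), a server combines the gradients of $n$ workers with a *gradient aggregation rule* (GAR). Averaging is fast, but one Byzantine worker can dictate its output [1]. With MULTI-BULYAN, El-Mhamdi, Guerraoui and Rouault [2] sought a rule that resists $f$ such workers, has cost linear in $d$, and keeps a fraction $\frac{n-f}{n}$ of the speed of averaging. Their analysis has two limitations. (1) It assumes $\|\nabla Q\|>\eta(n,f)\sqrt d\,\sigma$, where $Q$ is the cost and $\eta(n,f)\ge\sqrt n$. (2) It measures speed only when nobody attacks. They conclude by asking how far the first requirement can be weakened.

Later work has reduced the factor in front of $\sqrt d$. Spectral filters [3], [4] guarantee descent for gradient norms of order $\sigma\sqrt{d/n}$ when the noise is sub-Gaussian, and $\sigma\sqrt{d/(nk)}$ if $k$ rounds are pooled. Another approach is to follow each worker over time, through cumulative statistics [5], momentum [4], [6], or batches that grow with the horizon [7]. This lowers the noise itself, but it needs workers that stay correct over long stretches. When the Byzantine set can change in every round, a nonzero threshold is unavoidable [6], and all thresholds that we know of grow at least like $\sqrt d$.

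Is $\sqrt d$ the true price of Byzantine resilience? We show that it is so only for a server that sees one round at a time. For a fixed ratio $f/n\in(0,\frac12)$, the thresholds have the following orders.

| Rounds seen by the rule | Spectral filtering | This paper (upper and lower bound) |
|---|---|---|
| $k=1$ | $\sigma(d/n)^{1/2}$ | $\sigma(d/n)^{1/2}$ |
| $2\le k\le d/n$ | $\sigma(d/(nk))^{1/2}$ | $\sigma(d/(nk))^{1/4}$ |

The second line is our main result. Since $\sigma^2$ is inversely proportional to the mini-batch size, the batch needed for a given accuracy grows like $\sqrt d$ rather than $d$.

The idea behind AUDIT is as follows. The messages of the previous round span a space of dimension at most $n$. This space contains the average of the correct messages, and it also contains whatever error the attacker induced. Fresh gradients reveal the true gradient within this small space up to a dimension-free error, so the server can correct the part of the attack that opposes descent.

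Checking updates against fresh data is an existing idea. Zeno [8] and MeritFed [9] use trusted data, and HoldOut SGD [10] uses a committee of voters. Projecting a fresh observation on the span of earlier estimates is the linear aggregation of Nemirovski [11]. These works do not obtain a fourth-root threshold. Such thresholds do arise in robust mean testing, and the expressions in our Theorems 2 and 3 mirror rates of Canonne et al. [12]. Their lower bounds do not imply ours: without faults, averaging descends along gradients far too small to be detected by a test.

**Paper organization.** Section II gives the model and the algorithm. Section III proves the resilience and slowdown of AUDIT. Section IV proves the matching lower bound. Section V shows that the fourth root also limits speed against a much weaker attacker. Section VI discusses what remains open.

## II. Background

### A. Stochastic Gradient Descent

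The cost $Q:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient and need not be convex. In round $t$ the server holds $x_t$, and we write $g_t=\nabla Q(x_t)$. Given the past, the workers draw independent vectors $g_t+Z_{t,i}$, $1\le i\le n$, from a law that depends only on $x_t$. We assume that for all $y\in\mathbb R^d$,
$$\mathbb E e^{\langle y,Z_{t,i}\rangle}\le e^{y^\top\Sigma(x_t)y/2},\qquad \Sigma(x_t)\preceq\sigma^2I,\qquad \operatorname{tr}\Sigma(x_t)\le D\sigma^2. \tag{1}$$
The integer $D$, with $n\le D\le d$, is an effective dimension. Any $\sigma$-sub-Gaussian noise satisfies (1) with $D=d$. Some control in each direction is needed, since a bound on the total variance alone, as in [2], allows all the noise to lie on one axis.

The attacker knows $Q$ and the past. It sees the $n$ vectors and replaces at most $f$ of them, where $1\le f<n/2$. The server receives the result $X_t=(X_{t,1},\dots,X_{t,n})$ and sets
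$$x_{t+1}=x_t-U_t/L .$$
A rule has *window* $k$ if $U_t$ is a function of $t$, of $X_{t-k+1},\dots,X_t$ and of independent coins. The usual GARs have window 1. To fill the window, rounds are numbered from $2-k$, with $U_t=0$ for $t\le0$.

Throughout, $c$ and $C$ denote positive absolute constants, matrix norms are operator norms, and
$$m=n-f,\qquad \varepsilon=\frac fn,\qquad \kappa=\frac{fm}{(n-2f)^2}.$$
We always have $\kappa\ge\varepsilon$, and $\kappa\le6\varepsilon$ when $f\le n/3$.

### B. Algorithms

AUDIT calls the filter CAF of Allouah, Guerraoui and Stephan [4, Section 4.2], which we denote by $F$. It runs in polynomial time and returns a convex combination of its inputs. For all $y_1,\dots,y_n$ and every set $H$ of $m$ indices, with mean $\bar y_H$, it satisfies
$$\|F(y_1,\dots,y_n)-\bar y_H\|^2\le6\kappa\,\Big\|\frac1m\sum_{i\in H}(y_i-\bar y_H)(y_i-\bar y_H)^\top\Big\|. \tag{2}$$

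> **Algorithm 1: AUDIT**, with parameters $\eta,\beta,\delta\in(0,1]$. In round $t\ge1$:
>
> 1. Let $P_{t-1}$ be the orthogonal projection on the span of $X_{t-1,1},\dots,X_{t-1,n}$.
> 2. Compute $a_{t-1}=F(X_{t-1,1},\dots,X_{t-1,n})$.
> 3. Compute $s_t=F(P_{t-1}X_{t,1},\dots,P_{t-1}X_{t,n})$.
> 4. Let $W_t=(1-\beta)\eta\,a_{t-1}+\beta s_t$, and return $U_t=W_t/(1+2\delta)$.

AUDIT has window 2. In an orthonormal basis of the span, a round costs $O(n^2d)+\mathrm{poly}(n)$ operations.

### C. Byzantine Resilience

The $(\alpha,f)$-resilience of [1], [2] asks for a step that is correlated with the gradient and has controlled moments. We combine correlation and second moment in the *progress*
$$\Psi_t(U)=2\langle U,g_t\rangle-\|U\|^2=\|g_t\|^2-\|U-g_t\|^2 .$$
By smoothness, $Q(x_t)-Q(x_{t+1})\ge\Psi_t(U_t)/(2L)$.

**Definition 1 (Speed and floor).** A rule has *speed $A>0$ above the floor $r$* if, for every cost, every noise satisfying (1) and every attack,
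$$\sum_{t=1}^T\mathbb E\Psi_t(U_t)\ge A\sum_{t=1}^T\big(\mathbb E\|g_t\|^2-r^2\big).$$
This is required for all multiples $T$ of some integer that depends only on the rule.

For a cost bounded below, Definition 1 gives
$$\frac1T\sum_{t=1}^T\mathbb E\|g_t\|^2\le r^2+\frac{2L\,(Q(x_1)-\inf Q)}{AT}.$$

As a benchmark, consider fault-free averaging with step size $\eta/L$, whose noise variance is $v_0=D\sigma^2/n$. Its expected progress is $(2\eta-\eta^2)\|g_t\|^2-\eta^2v_0$. Tuned for a floor $r\le\sqrt{v_0}$, it has speed $4r^2v_0/(r^2+v_0)^2$. This is at most $4r^2/v_0$, and equivalent to it as $r^2/v_0\to0$. We therefore define the *slowdown* of a rule as $Av_0/(4r^2)$. As in [2], larger is better.

## III. AUDIT: Byzantine Resilience and Slowdown

**Theorem 1 (Resilience and slowdown of AUDIT).** *Let $\rho^2=\kappa\sigma^2\sqrt{D/n}$. With suitable parameters, the following hold.*

*(i) AUDIT has positive speed above a floor $r\le C\rho$. If $f\le n/3$, its slowdown there is at least $c$.*

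*(ii) Let $\delta\le1/25$, $D\ge n/\delta^2$ and $C\rho^2/\delta^2\le r^2\le\delta^2D\sigma^2/(2n)$. Above the floor $r$, AUDIT has slowdown at least $(1-25\delta)\frac{n-f}{n}$.*

*(iii) For $2\le k\le D/n$, some rule with window $k$ has positive speed above a floor $r$ with $r^2\le C\kappa\sigma^2\sqrt{D/(nk)}$.*

*(iv) Suppose that $Q$ is bounded below and that (1) holds with a noise level $\sigma(x)$ such that $C\sqrt\kappa\,(D/n)^{1/4}\sigma(x)\le\|\nabla Q(x)\|$ for all $x$. Then AUDIT ensures $g_t\to0$ almost surely.*

**Proof.** Lemma 1 bounds the errors of one round. Lemma 2 compares AUDIT with a server that knows which messages are correct. We then choose the parameters. Put
$$v=\frac{D\sigma^2}{m},\qquad w=\frac{n\sigma^2}{m},\qquad\omega^2=\frac{f\sigma^2}{m},\qquad K=400\kappa .$$
Let $H_t$ be a set of $m$ indices left untouched in round $t$. Let $\zeta_t$ be the mean of the $Z_{t,i}$ over $H_t$, and $\bar Z_t$ their mean over all $n$ indices. Define
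$$h_t=g_t+\zeta_t,\qquad \nu_t=P_{t-1}\bar Z_t,\qquad e_t=s_t-P_{t-1}g_t-\nu_t .$$

**Lemma 1.** *Conditionally on the past before round $t$, we have $\mathbb E\nu_t=0$ and*
$$\mathbb E\|\nu_t\|^2\le w,\quad \mathbb E\|e_t\|^2\le Kw,\quad \mathbb E\|a_t-h_t\|^2\le Kv,\quad \mathbb E\|\zeta_t\|^2\le\big(1+4\sqrt{n/D}\big)v .$$
*Moreover, $|\mathbb E\langle\zeta_t,y\rangle|\le\omega\|y\|$ for every $y$ determined by that past.*

*Proof.* Suppose that $Y$ satisfies (1), with trace at most $\ell\sigma^2$. For a standard Gaussian vector $\xi$ and $0<s\le\frac12$,
$$\mathbb Ee^{s\|Y\|^2/(2\sigma^2)}=\mathbb Ee^{\sqrt s\langle\xi,Y\rangle/\sigma}\le\det(I-s\Sigma/\sigma^2)^{-1/2}\le(1-s)^{-\ell/2}.$$
By Jensen's inequality, any $M$ such vectors satisfy
$$\mathbb E\max_j\|Y_j\|^2\le\sigma^2\Big((1+s)\ell+\frac2s\ln M\Big). \tag{3}$$
Apply (3) to the at most $2^n$ vectors $m^{-1/2}\sum_{i\in H}Z_{t,i}$ with $|H|=m$, taking $s=\frac12\sqrt{n/D}$. This gives the bound on $\mathbb E\|\zeta_t\|^2$.

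Let $Z$ be the matrix with rows $Z_{t,i}$, and let $P=P_{t-1}$. We have $\|Z\|\le2\max_\alpha\|Z^\top\alpha\|$, where $\alpha$ ranges over a $\frac12$-net of the unit sphere of $\mathbb R^n$ with at most $5^n$ points. So (3) with $s=\frac12$ gives $\mathbb E\|Z\|^2\le32D\sigma^2$. The projection $P$ is fixed by the past, and $\operatorname{tr}P\Sigma P\le n\sigma^2$. The same argument therefore gives $\mathbb E\|ZP\|^2\le32n\sigma^2$. Since (1) implies that the noise is centered with covariance at most $\Sigma$, the claims on $\nu_t$ also follow.

By (2), $\|a_t-h_t\|^2\le6\kappa\|Z\|^2/m$ and $\|s_t-Ph_t\|^2\le6\kappa\|ZP\|^2/m$. Finally, $\zeta_t-\bar Z_t=Z^\top\alpha$ for a vector with $\|\alpha\|^2=\frac1m-\frac1n=\varepsilon/m$. Hence
$$\|e_t\|^2\le(\sqrt6+1)^2\kappa\|ZP\|^2/m,\qquad |\mathbb E\langle\zeta_t,y\rangle|^2\le\frac\varepsilon m\mathbb E\|Zy\|^2\le\omega^2\|y\|^2 .$$
The remaining bounds follow by taking expectations. ∎

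**Lemma 2.** *Let $\delta\le\frac18$, $\eta\le\delta^2$ and $\gamma=\sqrt{n/D}/\eta$. For every $T$,*
$$(1+2\delta)\sum_{t=1}^T\mathbb E\Psi_t(U_t)\ge\sum_{t=1}^T\Big[2\eta(1-2\delta)\mathbb E\|g_t\|^2-(1+\mathcal E)\eta^2v-\frac{\eta\omega^2}{\delta}\Big],$$
*where*
$$\mathcal E=4\sqrt{n/D}+\frac{2(1-\beta)^2K}{\beta}+3\beta K\gamma^2+2\beta^2\gamma^2+8\beta(1+\sqrt K)\gamma .$$

*Proof.* All second moments are finite, by Lemma 1 and induction. We write $\|Y\|_2=(\mathbb E\|Y\|^2)^{1/2}$.

*Step 1: comparison with the previous correct average.* Let $p=P_{t-1}g_t$. On the range of $P_{t-1}$, which contains both $W_t$ and $h_{t-1}$, we have $\Psi_t(U)=\|p\|^2-\|U-p\|^2$. Put $y=\eta h_{t-1}-p$ and $z=\eta(a_{t-1}-h_{t-1})$. Then
$$W_t-p=(1-\beta)(y+z)+\beta e_t+\beta\nu_t .$$
The vector $y+z$ is determined before round $t$, so $\mathbb E\langle y+z,\nu_t\rangle=0$. By convexity,
$$\big\|(1-\beta)(y+z)+\beta e_t\big\|^2\le(1-\beta)\|y\|^2+\beta\Big\|\frac{1-\beta}{\beta}z+e_t\Big\|^2\le\|y\|^2+\frac{2(1-\beta)^2}{\beta}\|z\|^2+2\beta\|e_t\|^2 .$$
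The remaining terms of $\|W_t-p\|^2$ are $\beta^2(2\langle e_t,\nu_t\rangle+\|\nu_t\|^2)\le\beta\|e_t\|^2+2\beta^2\|\nu_t\|^2$. Lemma 1 now gives
$$\mathbb E\Psi_t(W_t)\ge\mathbb E\Psi_t(\eta h_{t-1})-\frac{2(1-\beta)^2}{\beta}K\eta^2v-3\beta Kw-2\beta^2w. \tag{4}$$

*Step 2: using each gradient twice.* Let $Y=g_t-\eta g_{t-1}$, so that
$$\Psi_t(\eta h_{t-1})=\|g_t\|^2-\|Y\|^2+2\eta\langle\zeta_{t-1},Y\rangle-\eta^2\|\zeta_{t-1}\|^2 .$$
The step $U_{t-1}$ depends on round $t-1$ only through $\nu_{t-1}+e_{t-1}$. Let $\tilde Y$ be the value that $Y$ would take if this term were deleted from the step, with $\tilde Y=Y$ when $t=1$. Then $\tilde Y$ is determined before round $t-1$, and smoothness gives $\|Y-\tilde Y\|_2\le\beta(1+\sqrt K)\sqrt w$. By Lemma 1,
$$\mathbb E\langle\zeta_{t-1},Y\rangle\ge-\omega\|\tilde Y\|_2-\sqrt{5v}\,\|Y-\tilde Y\|_2\ge-\omega\|Y\|_2-4\beta(1+\sqrt K)\sqrt{vw},$$
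where we used $\omega\le\sqrt v$. We also have $2\eta\omega\|Y\|_2\le\delta\eta\|Y\|_2^2+\eta\omega^2/\delta$.

*Step 3: the delay.* Write $Y=(1-\eta)g_t+\eta(g_t-g_{t-1})$, where $\|g_t-g_{t-1}\|\le\|U_{t-1}\|$. Young's inequality and $\eta\le\delta^2$ give
$$(1+\delta\eta)\|Y\|^2\le(1+\delta\eta)^2\Big[(1-\eta)^2\|g_t\|^2+\frac\eta\delta\|U_{t-1}\|^2\Big]\le\big(1-2\eta(1-2\delta)\big)\|g_t\|^2+2\delta\|U_{t-1}\|^2 .$$
Insert Steps 2 and 3 in (4), and use $w=\gamma^2\eta^2v$. We find that $\mathbb E\Psi_t(W_t)+2\delta\,\mathbb E\|U_{t-1}\|^2$ is at least the $t$-th bracket of the statement. Moreover,
$$(1+2\delta)\Psi_t(U_t)=\Psi_t(W_t)+2\delta(1+2\delta)\|U_t\|^2 .$$
Summing over $t$, with $U_0=0$, proves the lemma. ∎

**Proof of (i).** Take $\delta=\frac18$, $\beta=\min(K,\frac1{64})$ and $\eta=\beta\sqrt{n/D}$. Then $\gamma=1/\beta$ and $\eta v=\beta\sqrt{vw}$. Since $K/\beta\ge\max(1,\sqrt K)$, we have $1+\mathcal E\le28K/\beta$. Also $\omega^2/\delta=8\varepsilon w\le K\sqrt{vw}$. Lemma 2 thus gives the speed $A=4\eta/5$ above the floor defined by
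$$r^2=29K\sqrt{vw}\le58K\sigma^2\sqrt{D/n}.$$
The slowdown is $\frac mn\cdot\frac{\beta}{145K}$, which is bounded below when $f\le n/3$.

**Proof of (ii).** Take
$$\beta=\min(1,K/\delta),\qquad \eta=\frac{2(1-2\delta)}{1+19\delta}\cdot\frac{r^2}{v}\in\Big[\frac{r^2}v,\frac{2r^2}v\Big].$$
The hypotheses on $r$, with $C\ge800$, give $\eta\le\delta^2$ and $\eta v\ge K\sqrt{vw}/\delta^2$. The latter says that $K\gamma\le\delta^2$. It follows that
$$\beta\gamma\le\delta,\qquad \beta K\gamma^2\le\delta^3,\qquad \beta\sqrt K\gamma\le\delta^{3/2},\qquad \omega^2/\delta\le\delta\eta v .$$
We also have $(1-\beta)^2K/\beta\le\delta$, so $\mathcal E\le18\delta$. Each bracket in Lemma 2 is then at least $2\eta(1-2\delta)(\mathbb E\|g_t\|^2-r^2)$. The speed is
$$A=\frac{(1-2\delta)^2}{(1+2\delta)(1+19\delta)}\cdot\frac{4r^2}{v}\ge(1-25\delta)\,\frac mn\cdot\frac{4r^2}{v_0}.$$

**Proof of (iii).** The server moves once every $\ell=\lfloor k/2\rfloor$ rounds. It treats each block as one round with $n\ell\le D$ workers, at most $f\ell$ of them Byzantine. This leaves $\kappa$ unchanged, so (i) applies, with the speed divided by $\ell$.

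**Proof of (iv).** The parameters in (i) do not depend on $\sigma$. The $t$-th term of Lemma 2 uses Lemma 1 only in rounds $t-1$ and $t$. It therefore holds with $\sigma^2$ replaced by $\mathbb E\sigma(x_{t-1})^2+\mathbb E\sigma(x_t)^2$. For $C$ large enough, the resulting $r^2$ is at most $\frac14(\mathbb E\|g_{t-1}\|^2+\mathbb E\|g_t\|^2)$. Total progress is at most $2L(Q(x_1)-\inf Q)$, so $\sum_t\mathbb E\|g_t\|^2<\infty$. Hence $g_t\to0$ almost surely. ∎

## IV. Bounded Memory: The Limit of Byzantine Resilience

Our lower bounds use a linear cost $Q(x)=\langle g,x\rangle$ with a random gradient $g\in\mathbb R^D$, and independent $\mathcal N(0,\sigma^2I_D)$ noise. The other $d-D$ coordinates are zero. The messages then do not depend on the server's position.

Let $\psi_t=\mathbb E[g\mid X_{t-k+1},\dots,X_t]$. Given the window and the server's coins, the expected progress is $2\langle U_t,\psi_t\rangle-\|U_t\|^2\le\|\psi_t\|^2$. Averaging Definition 1 over $g$ shows that any rule with window $k$ satisfies
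$$A\,\big(\mathbb E\|g\|^2-r^2\big)\le\sup_t\mathbb E\|\psi_t\|^2. \tag{5}$$

**Theorem 2 (Optimality of the floor).**

*(i) A rule with window 1 and positive speed has $r^2\ge fD\sigma^2/(nm)$.*

*(ii) Let $f\ge3$, $2\le k\le D/n$ and $r_k^2=\frac1{400}\varepsilon^{3/2}\sigma^2\sqrt{D/(nk)}$. There are a centered isotropic Gaussian $g$ with $\mathbb E\|g\|^2\ge2r_k^2$ and an attack such that, for all $t\ge1$,*
$$\mathbb E\|\psi_t\|^2\le e^{-D}\,\mathbb E\|g\|^2 .$$
*Consequently, a rule with window $k$ has speed at most $2e^{-D}$ above any floor $r\le r_k$.*

Part (ii) does not depend on how we defined speed. It implies $\mathbb E\langle U_t,g\rangle\le e^{-D/2}\|U_t\|_2\|g\|_2$, whatever the step sizes.

**Proof.** Rescale so that $\sigma=1$. Lemma 3 makes one round useless, at the price of a small leak $\Delta$ that later rounds could expose. Lemma 4 lets the attacker subtract that leak from the mean of the later rounds.

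**Lemma 3 (Hiding one round).** *Let $1\le b<n$ and $\Lambda=n(n-b)/b$, and suppose that $\tau^2\Lambda\le1$. Let $g'\sim\mathcal N(0,\tau^2I_D)$ and, given $g'$, let $V_1,\dots,V_n$ be independent $\mathcal N(g',I_D)$ vectors. An attacker who knows $g'$ can replace $b$ of them, obtaining $X$, and compute a vector $\Delta$ such that:*

*(a) $\mathbb E[\Delta\mid X]=0$ and $\Delta\sim\mathcal N(0,\tau^4\Lambda I_D)$;*

*(b) $g'-\Delta$ is independent of $(X,\Delta)$ and has law $\mathcal N(0,(\tau^2-\tau^4\Lambda)I_D)$.*

*Proof.* Draw a uniform set $B$ of $b$ indices. Let $u\in\mathbb R^n$ equal $1$ outside $B$ and $-(n-b)/b$ on $B$. Then $\mathbb Eu=0$, $u\perp\mathbf 1$ and $\|u\|^2=\Lambda$. The matrix
$$\Gamma=I-\tau^2uu^\top+\tau^2\mathbf 1\mathbf 1^\top$$
is positive semidefinite, and its block outside $B$ is the identity.

For each coordinate $l$, the attacker extends the noises $(V_{i,l}-g'_l)_{i\notin B}$ to a vector $z\sim\mathcal N(0,\Gamma)$ by conditional sampling. It sets column $l$ of the $n\times D$ matrix $X$ to $g'_lu+z$. This changes only the rows in $B$.

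Given $B$, the columns are independent centered Gaussians with covariance $I+\tau^2\mathbf 1\mathbf 1^\top$. So $X$ is independent of $B$, and $\Delta=\tau^2X^\top u$ satisfies (a). Given $B$, the covariance of $g'_l-\Delta_l$ with column $l$ is $\tau^2u-\tau^2(I+\tau^2\mathbf 1\mathbf 1^\top)u=0$. Its variance is $\tau^2-\tau^4\Lambda$, whatever $B$ is. Joint Gaussianity gives (b). ∎

**Proof of (i).** Apply Lemma 3 in every round with $g'=g$, $b=f$ and $\tau^2=1/\Lambda$. Then $\psi_t=0$, and (5) gives the claim.

**Lemma 4 (Shifting a Gaussian sample).** *Let $S\in\mathbb R^D$ satisfy $\|S\|\le b/(4n)$, where $b$ is a positive integer. Then $n$ independent $\mathcal N(S,I)$ vectors can be coupled with $n$ independent $\mathcal N(0,I)$ vectors so that, almost surely, the two lists differ in at most $2b$ positions. The coupling is measurable in $S$.*

Coupling the vectors one by one would respect the budget only on average. The almost sure bound comes from isoperimetry.

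*Proof.* Let $\Phi$ be the standard normal distribution function and $J=\Phi'\circ\Phi^{-1}$. The function $J$ is concave on $[0,1]$, vanishes at both ends, and satisfies $J''=-1/J$. We use an inequality of Bobkov–Götze type [13] and include its proof. For a $[0,1]$-valued function $\phi$ of independent variables,
$$J(\mathbb E\phi)\le\mathbb E\sqrt{J(\phi)^2+2\textstyle\sum_i\operatorname{Var}_i\phi}, \tag{6}$$
where $\operatorname{Var}_i$ is the variance in the $i$-th variable.

For one variable, let $a=\mathbb E\phi\in(0,1)$. Concavity gives $J(a+s(x-a))\ge(1-s)J(a)$ for $s\in[0,1]$. Taylor's formula with integral remainder then yields
$$J(x)\ge J(a)+J'(a)(x-a)-(x-a)^2/J(a).$$
Thus $J(a)^2-(\mathbb EJ(\phi))^2\le2J(a)(J(a)-\mathbb EJ(\phi))\le2\operatorname{Var}\phi$, and Jensen's inequality gives (6). For several variables, let $\mathbb E'$ integrate all but the last. Apply the one-variable case to $\mathbb E'\phi$, and bound $J(\mathbb E'\phi)$ by induction. Then use $\sqrt{\operatorname{Var}_n\mathbb E'\phi}\le\mathbb E'\sqrt{\operatorname{Var}_n\phi}$ and the convexity of the Euclidean norm.

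Now let $E_0\subset\mathbb R^n$ be compact. Let $E_j$ be the set of points that differ from a point of $E_0$ in at most $j$ coordinates, and write its standard Gaussian measure as $\Phi(t_j)$. We claim that
$$t_2\ge t_0+\frac1{4\sqrt n}. \tag{7}$$
We may assume that $t_0\le t_1\le t_2$ are finite. There are three cases.

- *Case $|t_1|\le\sqrt n$.* Apply (6) to the indicator of $E_1$. Each $\operatorname{Var}_i$ is at most $\frac14$ and vanishes outside $E_2\setminus E_0$. With $s=t_2-t_0$,
$$\sqrt{2/n}\;\Phi'(t_1)\le\Phi(t_2)-\Phi(t_0)\le s\,e^{|t_1|s}\,\Phi'(t_1).$$
This is impossible if $s<1/(4\sqrt n)$.
- *Case $t_1<-\sqrt n$.* By the Loomis–Whitney inequality for product measures, the product of the measures of the $n$ projections of $E_0$ along the axes is at least $\Phi(t_0)^{n-1}$. Hence $\Phi(t_1)\ge\Phi(t_0)^{1-1/n}$, and so $\ln\Phi(t_1)-\ln\Phi(t_0)\ge t_0^2/(2n)$. On $[t_0,t_1]$ we have $(\ln\Phi)'(t)\le1+|t|\le2|t_0|$. Therefore $t_1-t_0\ge|t_0|/(4n)\ge1/(4\sqrt n)$.
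- *Case $t_1>\sqrt n$.* Apply the previous argument to the complement of $E_2$. Changing one coordinate of a point outside $E_2$ leaves it outside $E_1$.

By the Neyman–Pearson lemma and (7), the measure of $E_0$ under $\mathcal N(\frac1{4n}\mathbf 1,I_n)$ is at most $\Phi(t_0+\frac1{4\sqrt n})\le\Phi(t_2)$. Strassen's theorem [14] says that probability laws $\mu,\mu'$ on $\mathbb R^n$ have a coupling supported on a closed relation $R$ whenever $\mu(E)\le\mu'(R(E))$ for all compact $E$. So $\mathcal N(\frac1{4n}\mathbf 1,I_n)$ and $\mathcal N(0,I_n)$ can be coupled to differ in at most two coordinates.

Chaining $b$ translates of this coupling gives $y\sim\mathcal N(\frac b{4n}\mathbf 1,I_n)$ and $y'\sim\mathcal N(0,I_n)$ that differ in at most $2b$ coordinates. Let $\alpha=4nS/b$, so that $\|\alpha\|\le1$, and let $\xi_i$ be independent standard Gaussian vectors. The required lists are
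$$y_i\alpha+(I-\alpha\alpha^\top)^{1/2}\xi_i\qquad\text{and}\qquad y'_i\alpha+(I-\alpha\alpha^\top)^{1/2}\xi_i .\qquad∎$$

**Proof of (ii).** Set $b=\lfloor f/3\rfloor\ge f/5$ and $\tau^4=b^3/(256\,n^4Dk)$. Since $\Lambda\le n^2/b$,
$$\tau^2\Lambda\le1,\qquad k\tau^4\Lambda\le\frac{b^2}{256\,n^2D},\qquad D\tau^2\ge2r_k^2. \tag{8}$$

*The attack.* The attacker generates pairs $(X_t^*,\Delta_t)$ and maintains
$$S_t=\Delta_{t-1}+\dots+\Delta_{t-k+1},\qquad g'_t=g-S_t .$$
To initialize, take $k-1$ independent fictitious pairs with the law of Lemma 3, indexed by the times just before the first round. Let $g$ be the sum of their $\Delta$'s and of an independent $\mathcal N(0,\tau^2I)$ vector. Then $g$ is a centered isotropic Gaussian with $\mathbb E\|g\|^2\ge2r_k^2$. For a given $g$, the attacker samples the fictitious pairs from their conditional law.

Call round $t$ *good* if $\|S_t\|\le b/(4n)$. In a good round, the attacker first uses Lemma 4, translated by $g'_t$ and conditioned on the observed gradients, to turn them into $n$ independent $\mathcal N(g'_t,I)$ vectors. It then applies Lemma 3 with $g'=g'_t$, obtains $(X_t^*,\Delta_t)$, and delivers $X_t^*$. At most $3b\le f$ vectors have been replaced.

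In a round that is not good, the attacker replaces nothing. It generates $(X^*_t,\Delta_t)$ privately from fresh $\mathcal N(g'_t,I)$ vectors. In both cases, the law of $(X_t^*,\Delta_t)$ given the whole past is the one that Lemma 3 produces from $g'_t$.

*The invariant.* We claim that before round $t$, the last $k-1$ pairs and $g'_t$ are mutually independent, each pair has the law of Lemma 3, and $g'_t\sim\mathcal N(0,\tau^2I)$. This holds initially.

Suppose that it holds at time $t$. The new pair depends on the past only through $g'_t$. By Lemma 3(b), the last $k$ pairs and $g'_t-\Delta_t$ are then mutually independent. Hence
$$g'_{t+1}=(g'_t-\Delta_t)+\Delta_{t-k+1}$$
has law $\mathcal N(0,\tau^2I)$ and is independent of the last $k-1$ pairs. This proves the claim.

Since $g=(g'_t-\Delta_t)+\Delta_t+\dots+\Delta_{t-k+1}$, the same independence and Lemma 3(a) give
$$\mathbb E[g\mid X^*_{t-k+1},\dots,X^*_t]=0. \tag{9}$$

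*The exceptional rounds.* We have $S_t\sim\mathcal N(0,(k-1)\tau^4\Lambda I)$. By (8), a round fails to be good with probability at most $\Pr(\chi^2_D>16D)\le2^{D/2}e^{-4D}$. Let $p$ be the probability that the actual window differs from the starred one. As $n\ge7$ and $k\le D/n$, a union bound gives $12p\le e^{-3D}$.

Let $G=\mathbb E\|g\|^2$. View $\psi_t/\|\psi_t\|$ as a function of the window, equal to zero where $\psi_t=0$. On the actual window, its expected inner product with $g$ is $\mathbb E\|\psi_t\|$. On the starred window, that expectation is zero by (9). The Cauchy–Schwarz inequality thus gives $\mathbb E\|\psi_t\|\le2\sqrt{pG}$. Also $\mathbb E\|\psi_t\|^4\le\mathbb E\|g\|^4\le3G^2$. By Hölder's inequality,
$$\mathbb E\|\psi_t\|^2\le(\mathbb E\|\psi_t\|)^{2/3}(\mathbb E\|\psi_t\|^4)^{1/3}\le(12p)^{1/3}G\le e^{-D}G .$$
The bound on the speed follows from (5). ∎

## V. Fixed Byzantine Workers: The Limit of Slowdown

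The attacker of Section IV chooses its victims after seeing their gradients. We now show that a fixed set of Byzantine workers, who never see a correct message, already rules out fast descent below the fourth-root floor. For constant $k\ge2$ and $f\le n/3$, this bound matches Theorem 1(i) in all of $n$, $f$ and $D$.

**Theorem 3 (Slowdown below the floor).** *Let $\rho_*^2=\varepsilon\sigma^2\sqrt{D/n}$ and $r^2\le c\rho_*^2/k$. Above the floor $r$, every rule with window $k$ has slowdown at most $Ck^3(r/\rho_*)^4$. This holds even if the Byzantine set is fixed and its messages are independent of the correct workers' noise.*

**Proof.** Rescale so that $\sigma^2=k$. Let $q=\lceil n/f\rceil$ and $N=qf\le3n/2$. We add $N-n$ virtual workers, which can only increase $\mathbb E\|\psi_t\|^2$. Split the workers into $f$ groups of size $q$. Let $B$ contain one member of each group, chosen uniformly and independently. Put
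$$u=\mathbf 1-q\mathbf 1_B,\qquad \tau^2=\frac{2r^2}D,\qquad\theta=N\tau^2,\qquad\mu=\frac{q^2\tau^2}{1+\theta},\qquad\lambda_0=q\tau^2\sqrt{ND}.$$
Then $u\perp\mathbf 1$, $\|u\|^2=N(q-1)$ and $Nq\tau^2\le2\lambda_0$. Moreover $\lambda_0\le Ck(r/\rho_*)^2$, which is as small as we wish for small $c$.

Draw $g\sim\mathcal N(0,\tau^2I)$. In round $t$, worker $j\in B$ sends $-(q-1)g+z_{t,j}$. The coordinates of $z$ are independent centered Gaussian processes with covariance
$$k\,\mathbb 1\{(t,j)=(t',j')\}-\mu\,\mathbb 1\{|t-t'|<k\}.$$
This is a valid covariance by diagonal dominance, since $2f\mu\le4\lambda_0\le1$.

Let $X$ be the $N\times D$ matrix of the workers' means over a window. The deviations from these means are independent of $(g,B,X)$, so it suffices to bound $\mathbb E[g\mid X]$. Given $B$, the columns of $X$ are independent centered Gaussians with covariance
$$I+\tau^2uu^\top-\mu\mathbf 1_B\mathbf 1_B^\top=\Pi+\frac{(\mathbf 1+\theta u)(\mathbf 1+\theta u)^\top}{N(1+\theta)},\qquad \Pi=I-\frac{\mathbf 1\mathbf 1^\top}N .$$
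The identity follows by substituting $q\mathbf 1_B=\mathbf 1-u$.

Let $M=X^\top\mathbf 1/N$. The identity shows that $X=(\mathbf 1+\theta u)M^\top+R$, where $M\sim\mathcal N(0,\frac{I}{N(1+\theta)})$, the columns of $R$ are independent $\mathcal N(0,\Pi)$ vectors, and $B,M,R$ are independent. Gaussian regression gives
$$\mathbb E[g\mid X,B]=\tau^2R^\top u=\tau^2\big(X^\top u-\theta\|u\|^2M\big). \tag{10}$$

Put $y_j=\theta q\langle X_j,M\rangle$. The posterior law of $B$ is proportional to $\exp(\theta u^\top XM)$, and hence to $\prod_{j\in B}e^{-y_j}$. With $i$ ranging over the group of $j$, the vector $\hat u=\mathbb E[u\mid X]$ therefore satisfies
$$\hat u_j=1-\Big(\frac1q\sum_ie^{y_j-y_i}\Big)^{-1},\qquad|\hat u_j|\le\frac1q\sum_i\big(e^{|y_j-y_i|}-1\big).$$
The inequality uses $1-1/a\le a-1$ in one direction and Jensen's inequality in the other.

Let $\lambda=\theta q\|M\|$. Given $(B,M)$, the difference $y_j-y_i$ is Gaussian, with mean at most $\lambda^2$ in absolute value and variance at most $2\lambda^2$. So $\mathbb E[\hat u_j^4\mid B,M]\le C\lambda^4e^{C\lambda^2}$. Since $\lambda^2$ is stochastically at most $\lambda_0^2\chi_D^2/D$, we obtain $\mathbb E\hat u_j^4\le C\lambda_0^4$. Thus $\mathbb E\|\hat u\|^4\le CN^2\lambda_0^4$.

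The columns of $X$ have covariance at most $2I$, so the standard bound for Gaussian matrices gives $\mathbb E\|X\|^4\le CD^2$. Finally, $\theta^2\|u\|^4\mathbb E\|M\|^2\le N^2\lambda_0^2$. Averaging (10) over the posterior and applying the Cauchy–Schwarz inequality, we get
$$\mathbb E\|\psi_t\|^2\le C\tau^4DN\lambda_0^2 .$$
By (5), $A\le Cr^2n\lambda_0^2/D$. The slowdown $ADk/(4nr^2)$ is then at most $Ck\lambda_0^2\le Ck^3(r/\rho_*)^4$. ∎

## VI. Concluding Remarks

**The variance requirement.** The closing question of [2] concerns the factor $\eta(n,f)$ in front of $\sqrt d$. For noise that is controlled in every direction, the exponent of $d$ can itself be halved. One remembered round suffices, and no fixed number of rounds does better at a usable speed. Well above the new floor, AUDIT also approaches the slowdown $\frac{n-f}{n}$ that [2] aimed for, under attack and for every $f<n/2$.

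**Scope.** Our constants are not optimized, and we make no empirical claim. We study convergence to stationary points, and do not address the coordinate-wise strong resilience of [2]. The lower bounds concern rules with a finite window. They do not cover servers that keep a recursive state, such as momentum.

**A small fraction of Byzantine workers.** For a constant window, Theorems 1 and 3 place the floor for constant slowdown at order $\sigma\varepsilon^{1/2}(D/n)^{1/4}$. Theorem 2 excludes any useful speed below order $\sigma\varepsilon^{3/4}(D/n)^{1/4}$. The two agree when $\varepsilon$ is constant. As $\varepsilon\to0$, can a slow rule converge everywhere between them?
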